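\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Prescribed Performance Cooperative Tracking with Network-Independent Input Bounds for a Class of Unknown Higher-order Nonlinear Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed controller is designed for the synchronization of unknown, heterogeneous, higher-order nonlinear agents to a leader. The agents are in Brunovsky form with a sector-bounded, possibly nonaffine input map. The leader has bounded state and input, and the graph is a fixed digraph rooted at the leader. Each agent measures its own state and its neighborhood state error. The agents share a clock and the design parameters, but exchange no controller variables. From any initial state, the neighborhood errors follow an assigned transient with a prescribed accuracy, which may tend to zero exponentially. The states and the continuous inputs obey explicit bounds that depend neither on the number of agents, nor on the graph, nor on the accuracy. If the sector bounds are global, bounds on the leader and the initial states are known, and a slow transient is accepted, the input bound can be brought arbitrarily close to the worst-case amplitude that one fully informed agent needs for exact tracking. With a positive final accuracy, network-independent bounds are also obtained for lower-triangular agents that measure their own states and only the relative outputs. Two examples on directed paths show that, for locally bounded protocols, relative measurements alone are not enough, and that the graph factor in our leader-tracking error has the best order allowed by an input bound linear in the size of the leader.
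\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} cooperative tracking, a group of agents must follow a leader that only some of them can observe. The others receive information through a directed graph, and their dynamics are often nonlinear and poorly known. Each actuator has a fixed capacity, while the group may be enlarged or rewired from one mission to the next. A designer therefore needs to know how accurate the tracking is, and also how the input required for that accuracy depends on the network.

Neural approximation was used for this problem in \cite{das,zhang}. Hashim, El-Ferik and Lewis \cite{hashim} combined it with the prescribed performance functions of \cite{br08} for higher-order agents. Their Theorem 1 assumes a strongly connected digraph, known input matrices, and a control gain above a threshold formed from singular values of graph matrices. It concludes that the transformed errors are uniformly ultimately bounded, so that errors which start inside the performance envelopes remain there. The ultimate bound again involves the graph, and the envelopes have a positive final width.

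Several of these restrictions have been removed in other work. Approximation-free protocols for leader-rooted digraphs are given in \cite{br17} for the Brunovsky form and in \cite{kr} for multi-input multi-output (MIMO) lower-triangular agents. Unknown control directions are treated in \cite{li} by exchanging the states of distributed filters. Funnel coupling gives asymptotic synchronization of first-order agents \cite{lts}, and internal models give asymptotic regulation with prescribed performance for agents of relative degree one and a known exosystem \cite{peng}. These results prove that the inputs are bounded for each given network. They do not provide one bound for all networks. For single integrators with event-based broadcasting, \cite{gk} confines the states to an interval independent of the graph and bounds the inputs using local data. That input bound depends on the final accuracy, and the envelope is widened when messages arrive.

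Uniformity in the size of the network is the subject of string stability, where the obstacles are well known. Linear higher-order consensus with fixed gains can lose stability as the network grows \cite{tegling}, and \cite{farnam} proves an impossibility result for nonlinear controllers based on relative measurements. On the positive side, compositional designs give stable higher-order coordination from first-order protocols \cite{hansson}, and funnel controllers achieve forms of velocity string stability in nonlinear vehicle platoons \cite{bb,trakas}. To our knowledge, no earlier result gives prescribed performance for unknown nonlinear agents of arbitrary order with an input bound that holds on all rooted digraphs.

This paper gives such a result. It uses the same measurements as \cite{hashim}, namely the agent's own state and its neighborhood state error. The graph is fixed, the leader and its derivatives are bounded, the input maps satisfy a sector condition, and the agents share a clock and the design parameters. The contributions are as follows.
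\begin{enumerate}
\item Theorem \ref{thm:main} achieves prescribed performance on every rooted digraph and from every initial state, with no approximator and no gain condition. Exponential convergence at any assigned rate is included. The bounds on states and inputs are explicit. They are independent of the number of agents, the graph, its weights, and the accuracy.
\item Theorem \ref{thm:sharp} finds the best constant when the sector bounds are global. With known bounds on the leader and the initial states, and a slow enough transient, every network can be synchronized with an input amplitude arbitrarily close to the worst-case minimum for exact tracking by a single agent.
\item Theorem \ref{thm:tri} gives network-independent bounds for lower-triangular agents of different orders, with no derivatives of the neighborhood error. Here the final accuracy is positive and the bounds depend on it.
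\item Propositions \ref{prop:rel} and \ref{prop:tau} concern locally bounded protocols on a path of $N$ agents. With relative measurements only, as in \cite{br17}, there are admissible agents for which the solution breaks down or the peak input exceeds $N$. With an input bound linear in the size of the leader, the worst-case distance to the leader is at least of order $N$, which matches Theorem \ref{thm:main}.
\end{enumerate}

The design borrows several known devices. The barrier feedback comes from funnel and prescribed performance control \cite{irs,br08}, its use with vanishing envelopes from \cite{lt}, and its recursive form from \cite{br14}. Raising a gain when an error reaches a threshold goes back to \cite{md}. Subtracting a function that matches the initial error appears in \cite{park}, local reference generators in \cite{li}, and maximum principles for funnel-coupled agents in \cite{lts}. The new element is the way the generator and the barrier are linked. The drive of the generator is constant on a band of errors, so it cannot be increased little by little from one agent to the next. Whenever the drive is raised, the local barrier is tightened faster than the next band narrows.

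Section \ref{Sec2} fixes the notation and the graph terminology, and Section \ref{Sec3} formulates the problem. Section \ref{Sec4} presents the controller and proves the three theorems. Section \ref{Sec5} analyzes the two examples, and Section \ref{Sec6} concludes.

\section{Preliminaries}\label{Sec2}

\subsection{Mathematical Notation}
The maximum norm is written $|\cdot|$ and the Euclidean norm $\|\cdot\|$, so that $|v|\le\|v\|\le\sqrt P\,|v|$ on $\R^P$. The $p$th component of $v$ is $v^p$. The vector of ones is $\underline{1}$, the identity matrix is $\mathbb I$, and $\partial=d/dt$. The order of the agents is $r\ge1$. For a signal $y$, the bold symbol $\mathbf y=(y,\dot y,\ldots,y^{(r-1)})$ denotes its state. Differential equations are understood in the sense of Carath\'eodory, and signals with jumps are right-continuous.

\subsection{Basic Graph Theory}
The leader is node $0$ and the agents are nodes $1,\ldots,N$. The weight $a_{ij}\ge0$ is positive when there is an edge from node $j$ to agent $i$, and $a_{ii}=0$. The graph is \emph{rooted} if every agent can be reached from node $0$ along a directed path. For a rooted graph put
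\[
p_{ij}=\frac{a_{ij}}{\sum_{k=0}^N a_{ik}},\qquad \Pi=[p_{ij}]_{i,j=1}^N .
\]
The random walk with transition probabilities $p_{ij}$ reaches node $0$ from every starting point. Hence $\Pi$ has spectral radius less than one, and $(\mathbb I-\Pi)^{-1}=\sum_{k\ge0}\Pi^k$ has nonnegative entries. The entries $\tau_i\ge1$ of
\begin{equation}\label{eq:tau}
\tau=(\mathbb I-\Pi)^{-1}\underline{1}
\end{equation}
are the mean hitting times of node $0$. On the path $0\to1\to\cdots\to N$ one has $\tau_i=i$.

\section{Problem Formulation in Prescribed Performance}\label{Sec3}

Agent $i$ obeys
\begin{equation}\label{eq:agent}
x_i^{(r)}=f_i(t,\mathbf x_i,u_i),\qquad x_i,u_i\in\R^P,
\end{equation}
where $f_i$ is unknown. The leader trajectory $x_0$ is also unknown. The tracking error and the normalized neighborhood error are
\begin{equation}\label{eq:err}
\delta_i=x_i-x_0,\qquad e_i=\sum_{j=0}^Np_{ij}(x_i-x_j)=\delta_i-\sum_{j=1}^Np_{ij}\delta_j .
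\end{equation}
Thus $e_i$ is the error used in \cite{hashim}, divided by the sum of the agent's incoming weights. Agent $i$ measures $\mathbf x_i$ and $\mathbf e_i$.

\subsection{Prescribed Performance}
Performance is specified by a nominal transient and an accuracy around it.

Fix once and for all a smooth function $\omega:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Given a settling time $T>0$, associate with any signal $y$ the signals
\begin{equation}\label{eq:shift}
\bar y(t)=\omega(t/T)\sum_{j=0}^{r-1}y^{(j)}(0)\frac{t^j}{j!},\qquad \tilde y=y-\bar y .
\end{equation}
Both depend linearly on $y$. The nominal transient $\bar y$ vanishes for $t\ge T$, and $\tilde y$ has zero initial state. For $0\le k\le r$,
\begin{equation}\label{eq:Ck}
|\bar y^{(k)}(t)|\le C_k|\mathbf y(0)|,\qquad
C_k=\sum_{j=0}^{r-1}T^{j-k}\sup_{s\ge0}\Big|\frac{d^k}{ds^k}\frac{\omega(s)s^j}{j!}\Big| .
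\end{equation}

Given a rate $\ell>0$, let $\mathcal R_\ell$ be the set of $C^1$ functions $\rho:[0,\infty)\to(0,1]$ with $-\ell\rho\le\dot\rho\le0$. It contains
\[
\rho(t)=(\rho_0-\rho_\infty)\ee^{-\ell t}+\rho_\infty
\]
whenever $0<\rho_0\le1$ and $0\le\rho_\infty\le\rho_0$. Every $\rho\in\mathcal R_\ell$ satisfies
\begin{equation}\label{eq:rho}
\ee^{-\ell(t-s)}\rho(s)\le\rho(t),\qquad 0\le s\le t .
\end{equation}
The objective is $|e_i(t)-\bar e_i(t)|<\rho(t)$ for all $i$ and all $t\ge0$. Remark \ref{rem:env} recovers the usual envelope constraints from it.

Put $\lambda=2\ell$ and $\psi=\ell^{r-1}\rho$. Define the filtered states, for $0\le j\le N$, and the metric errors, for $1\le i\le N$, by
\begin{equation}\label{eq:zE}
z_j=(\partial+\lambda)^{r-1}\tilde x_j,\qquad
E_i=(\partial+\lambda)^{r-1}\tilde e_i=z_i-\sum_{j=0}^Np_{ij}z_j .
\end{equation}
Agent $i$ can compute $z_i$ and $E_i$ from its present and initial measurements.

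\begin{defn}
A bound is \emph{network-independent} if it depends only on the order and dimension of the agents, the design parameters, and the constants in the assumptions on the agents and the leader. In particular, it does not depend on $N$, the graph or its weights.
\end{defn}

\section{Distributed Control in Prescribed Performance}\label{Sec4}

\subsection{Control Design and Network-Independent Bounds}

\begin{assum}\label{as:1}\leavevmode
\begin{enumerate}
\item The leader is of class $C^{r-1}$ with $x_0^{(r-1)}$ Lipschitz. There are $X,F>0$ such that $|\mathbf x_0(t)|\le X$ for all $t$, $|x_0^{(r)}(t)|\le F$ for almost all $t$, and $|\mathbf x_i(0)|\le X$ for all $i$.
\item Each $f_i$ is measurable in $t$ and locally Lipschitz in $(\mathbf x,u)$, uniformly on bounded time intervals.
\item For every $R>0$ there are $\alpha_R\ge0$ and $0<g_R\le\bar g_R$ such that, for all $i,t,u$ and all $|\mathbf x|\le R$,
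\begin{equation}\label{eq:sector}
u^\top f_i(t,\mathbf x,u)\ge g_R\|u\|^2-\alpha_R\|u\|,\qquad
\|f_i(t,\mathbf x,u)\|\le\alpha_R+\bar g_R\|u\| .
\end{equation}
\end{enumerate}
\end{assum}

The controller of Theorem \ref{thm:main} needs none of these constants. Condition \eqref{eq:sector} holds for $f_i=\phi_i(t,\mathbf x)+G_i(t,\mathbf x)u$ if $\|\phi_i\|\le\alpha_R$, $\|G_i\|\le\bar g_R$ and $G_i+G_i^\top\ge2g_R\mathbb I$ for $|\mathbf x|\le R$. Growth in the state is unrestricted. The agents of \cite{hashim} have known invertible input matrices $G_i$, and they are covered by applying $G_i^{-1}u_i$ as the physical input.

\begin{lem}\label{lem:filter}
Let $y$ be of class $C^{r-1}$ on an interval starting at $0$, with $\mathbf y(0)=0$. Let $z=(\partial+\lambda)^{r-1}y$ and $0\le k<r$. On this interval:
\begin{enumerate}
\item if $|z|\le Z$ for a constant $Z$, then $|y^{(k)}|\le2^k\lambda^{k-r+1}Z$;
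\item if $|z|<\psi$, then $|y^{(k)}|<(3\ell)^k\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $y_j=(\partial+\lambda)^jy$. For $j\le r-2$ we have $y_j(t)=\int_0^t\ee^{-\lambda(t-s)}y_{j+1}(s)\,ds$. In the first case, downward induction gives $|y_j|\le\lambda^{j-r+1}Z$. In the second case it gives $|y_j|<\ell^j\rho$, since $\int_0^t\ee^{-2\ell(t-s)}\rho(s)\,ds<\rho(t)/\ell$ by \eqref{eq:rho}. Both claims follow from $y^{(k)}=\sum_{j=0}^k\binom kj(-\lambda)^{k-j}y_j$.
\end{proof}

Choose any $\gamma>1$ and $w\in(0,1/8)$. For integers $m\ge0$ define drives, widths and thresholds by
\begin{equation}\label{eq:levels}
V_m=\gamma^m-1,\qquad w_m=4^{-m}w,\qquad\beta_m=1-2^{-m-1}.
\end{equation}
Let $\chi$ be the odd function with $\chi(s)=0$ on $[0,\frac14]$, $\chi(s)=4s-1$ on $[\frac14,\frac12]$, and $\chi(s)=1$ for $s\ge\frac12$. It acts on vectors componentwise.

Agent $i$ stores a reference $\zeta_i\in\R^P$ and an integer \emph{level} $m_i$, with $\zeta_i(0)=0$ and $m_i(0)=1$. Its control law is
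\begin{align}
\dot\zeta_i&=-\lambda\zeta_i-V_{m_i}\,\chi(E_i/\psi),\label{eq:gen}\\
u_i&=-\frac{\theta_i}{1-\|\theta_i\|^2},\qquad\theta_i=\frac{z_i-\zeta_i}{w_{m_i}\psi},\label{eq:u}
\end{align}
together with the switching rule
\begin{equation}\label{eq:switch}
\text{when } |E_i|=\beta_{m_i}\psi:\qquad
m_i\leftarrow m_i+1,\quad\zeta_i\leftarrow\tfrac34z_i+\tfrac14\zeta_i .
\end{equation}
A switch divides both $z_i-\zeta_i$ and $w_{m_i}$ by four, so $\theta_i$ and $u_i$ do not jump. All agents use the same $\ell,T,\gamma,w$ and $\rho$.

The bounds are expressed through the constants
\begin{equation}\label{eq:ZRQ}
\begin{gathered}
Z=\ell^{r-1}+X\sum_{k=0}^{r-1}\binom{r-1}{k}\lambda^{r-1-k}(1+C_k),\\
R=\max_{0\le k<r}\big(C_kX+2^k\lambda^{k-r+1}Z\big),\qquad Q=C_rX+3^r\lambda Z,
\end{gathered}
\end{equation}
which depend only on $r,\ell,T$ and $X$. For this $R$ write $\alpha=\alpha_R$, $g=g_R$ and $\bar g=\bar g_R$, and put
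\begin{equation}\label{eq:K}
\kappa=\frac{\sqrt P\,\bar g}{g},\qquad
K=\max\{F+Q,\ 4\kappa(\alpha+Q),\ 4\kappa^2\},\qquad
V=\gamma(1+K)-1 .
\end{equation}

\begin{thm}\label{thm:main}
Consider the agents \eqref{eq:agent} on any rooted graph, and let Assumption \ref{as:1} hold. Take any $\ell,T>0$, $\gamma>1$, $w\in(0,1/8)$ and $\rho\in\mathcal R_\ell$. The closed loop with \eqref{eq:gen}--\eqref{eq:switch} has a unique solution on $[0,\infty)$, and its inputs are continuous. For all $i$, all $t\ge0$ and $0\le k<r$, the following hold.
\begin{enumerate}
\item[(a)] The errors satisfy
\[
|e_i^{(k)}(t)-\bar e_i^{(k)}(t)|<(3\ell)^k\rho(t),\qquad
|\delta_i^{(k)}(t)-\bar\delta_i^{(k)}(t)|<\tau_i(3\ell)^k\rho(t).
\]
\item[(b)] The states satisfy $|\mathbf x_i(t)|\le R$ and $|\zeta_i(t)|\le Z$.
\item[(c)] The levels satisfy $m_i(t)\le\log_\gamma(1+V)$, and
\begin{equation}\label{eq:U}
\|u_i(t)\|\le\frac{\alpha+\sqrt P\,(Q+V)}{g}.
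\end{equation}
\item[(d)] Let $n$ be the least positive integer with $V_n\ge F+Q$. If $w<2^{-n-1}$, then (c) holds with $K$ replaced by $F+Q$ in the definition of $V$.
\end{enumerate}
The bounds in (b)--(d) are network-independent and are the same for all $\rho\in\mathcal R_\ell$.
\end{thm}

\begin{proof}
With the levels frozen, the closed loop is a Carath\'eodory equation, locally Lipschitz in the state, on the relatively open set where all $\|\theta_i\|<1$. Initially $\theta_i=E_i=0$. Solve this equation until the first switching condition is met, apply \eqref{eq:switch} to all agents that meet it, and repeat. After a switch every $\theta_i$ is unchanged and $|E_i|<\beta_{m_i}\psi$ for every $i$, so the solution continues for a positive time. This defines a unique solution on a maximal interval $[0,t_{\max})$, with finitely many switches on each compact subinterval. On this interval
\begin{equation}\label{eq:apriori}
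|E_i|<\psi,\qquad |z_i-\zeta_i|<w_{m_i}\psi .
\end{equation}
At a switch from level $m$ to level $m+1$, the jump of the reference satisfies
\begin{equation}\label{eq:jump}
|\zeta_i(t)-\zeta_i(t^-)|\le\tfrac34w_m\psi(t)=(w_m-w_{m+1})\psi(t).
\end{equation}
Parts 1--3 below take place on $[0,t_{\max})$.

\emph{Part 1: the states.} Let $S(t)$ be the maximum of the constant $Z$ and the finitely many functions $\pm\zeta_i^p+w_{m_i}\psi$. Since $w_{m_i}\psi\le\ell^{r-1}\le Z$, we have $S(0)=Z$. By \eqref{eq:Ck} and \eqref{eq:ZRQ}, $|z_0|\le Z$. Together with \eqref{eq:apriori} this gives $|z_j|\le S$ for all $j\ge0$. By \eqref{eq:jump}, $S$ does not increase at a switch.

Between switches the functions defining $S$ are $C^1$. Suppose that $\zeta_i^p+w_{m_i}\psi=S$ at some time. Then $\zeta_i^p\ge0$ and $z_i^p\ge S-2w_{m_i}\psi$. Since the $p_{ij}$ sum to one,
\[
E_i^p\ge-2w_{m_i}\psi\ge-\psi/4 .
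\]
Hence $\chi(E_i^p/\psi)\ge0$. By \eqref{eq:gen} and $\dot\psi\le0$, the derivative of $\zeta_i^p+w_{m_i}\psi$ is nonpositive at that time. The other sign is symmetric. The right derivative of $S$ is the largest derivative among the functions attaining the maximum, so it is nonpositive. Thus $S\equiv Z$, and $|\zeta_i|\le Z$ and $|z_j|\le Z$ for all $i\ge1$ and $j\ge0$.

Lemma \ref{lem:filter} now gives $|\tilde x_j^{(k)}|\le2^k\lambda^{k-r+1}Z$, and (b) follows from \eqref{eq:Ck}. Moreover, for all $j\ge0$,
\begin{equation}\label{eq:h}
\dot z_j+\lambda z_j=x_j^{(r)}+q_j,\qquad
q_j=-\bar x_j^{(r)}+\sum_{k=0}^{r-1}\binom rk\lambda^{r-k}\tilde x_j^{(k)},\qquad|q_j|\le Q .
\end{equation}

\emph{Part 2: the input at a given level.} By \eqref{eq:gen}, \eqref{eq:u} and \eqref{eq:h}, almost everywhere
\begin{equation}\label{eq:theta}
w_{m_i}\psi\,\dot\theta_i=-(\lambda+\dot\psi/\psi)(z_i-\zeta_i)+f_i+q_i+V_{m_i}\chi(E_i/\psi).
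\end{equation}
Here $\lambda+\dot\psi/\psi>0$. Where $\theta_i\ne0$, take the inner product with $\theta_i/\|\theta_i\|=-u_i/\|u_i\|$. Part 1 allows the use of \eqref{eq:sector}, which yields
\[
w_{m_i}\psi\,\frac d{dt}\|\theta_i\|\le-g\|u_i\|+\alpha+\sqrt P\,(Q+V_{m_i}).
\]
It follows that
\begin{equation}\label{eq:ulevel}
\|u_i(t)\|\le\frac{\alpha+\sqrt P\,(Q+V_{m_i(t)})}{g}.
\end{equation}
Indeed, suppose that \eqref{eq:ulevel} fails at $t$. As $u_i(0)=0$, there is a last time $s<t$ at which $\|u_i(s)\|$ equals the right-hand side evaluated at $t$. Levels do not decrease, so $\|\theta_i\|$ is nonincreasing on $[s,t]$. This is a contradiction, because $\|u_i\|$ is an increasing function of $\|\theta_i\|$.

From \eqref{eq:sector}, \eqref{eq:h}, \eqref{eq:ulevel} and $\kappa\ge1$ we obtain
\begin{equation}\label{eq:rate}
|\dot z_i+\lambda z_i|\le2\kappa(\alpha+Q)+\kappa V_{m_i}\quad(i\ge1),\qquad
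|\dot z_0+\lambda z_0|\le F+Q .
\end{equation}

\emph{Part 3: the levels.} Let $M$ be the least positive integer with $V_M\ge K$. In case (d) take $K=F+Q$, so that $M=n$. Since $V_{M-1}<K$, we have $V_M=\gamma(1+V_{M-1})-1<V$. We show that no agent passes level $M$. Suppose otherwise, and let $t^*$ be the first time at which some agent does.

Call a level $m\in\{1,\ldots,M\}$ \emph{tight} if
\[
4w_m<\beta_M-\beta_{M-1}=2^{-M-1}.
\]
Any higher level up to $M$ is then tight too. Because $w<1/8$, every level with $2m\ge M$ is tight, and in particular $M$ is. Let $\bar w$ be the largest width of a tight level, so that
\begin{equation}\label{eq:band}
\beta_{M-1}+4\bar w<\beta_M .
\end{equation}
In case (d) all levels are tight, since $4w_1=w$. In the general case, a level $m$ that is not tight has $2m<M$, and so $V_m\le\sqrt{1+V_M}-1\le\sqrt{V_M}$. By \eqref{eq:K}, each of $2\kappa(\alpha+Q)$ and $\kappa\sqrt{V_M}$ is at most $V_M/2$. In both cases, \eqref{eq:rate} shows that before $t^*$
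\begin{equation}\label{eq:slow}
|\dot z_j+\lambda z_j|\le V_M\qquad\text{if $j=0$, or if the level of agent $j$ is not tight.}
\end{equation}

Agents at tight levels may move faster than this, but they stay close to their references. For $s\le t<t^*$ and any signal $y$, write
\[
[y]_s^t=y(t)-\ee^{-\lambda(t-s)}y(s),\qquad J_s^t=\int_s^t\ee^{-\lambda(t-\sigma)}d\sigma .
\]
Suppose that $m_j(s)$ is tight. By variation of constants in \eqref{eq:gen},
\[
[\zeta_j]_s^t=-\int_s^t\ee^{-\lambda(t-\sigma)}V_{m_j}\chi(E_j/\psi)\,d\sigma
+\sum_{s<\sigma\le t}\ee^{-\lambda(t-\sigma)}\big(\zeta_j(\sigma)-\zeta_j(\sigma^-)\big).
\]
By \eqref{eq:jump} and \eqref{eq:rho}, the sum has norm at most $(w_{m_j(s)}-w_{m_j(t)})\psi(t)$. By \eqref{eq:apriori} and \eqref{eq:rho}, $|[z_j-\zeta_j]_s^t|\le(w_{m_j(t)}+w_{m_j(s)})\psi(t)$. Adding the two estimates gives
\begin{equation}\label{eq:tight}
\Big|[z_j]_s^t+\int_s^t\ee^{-\lambda(t-\sigma)}V_{m_j}\chi(E_j/\psi)\,d\sigma\Big|\le2\bar w\psi(t).
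\end{equation}

We claim that every node $j\ge0$, whatever its levels, satisfies
\begin{equation}\label{eq:key}
|[z_j]_s^t|\le V_MJ_s^t+2\bar w\psi(t),\qquad s\le t<t^* .
\end{equation}
If $j=0$ or $m_j(t)$ is not tight, this follows from \eqref{eq:slow}, even without the last term. If $m_j(s)$ is tight, it follows from \eqref{eq:tight}. Otherwise let $s'\in(s,t]$ be the time at which agent $j$ first reaches a tight level. Then
\[
[z_j]_s^t=\ee^{-\lambda(t-s')}[z_j]_s^{s'}+[z_j]_{s'}^t,\qquad
J_s^t=\ee^{-\lambda(t-s')}J_s^{s'}+J_{s'}^t .
\]
Using \eqref{eq:slow} on $[s,s')$ and \eqref{eq:tight} on $[s',t]$ proves \eqref{eq:key}.

Now let agent $i$ leave level $M$ at $t^*$. By symmetry we may assume that $E_i^p(t^*)=\beta_M\psi(t^*)$ for some $p$. When this agent entered level $M$ (at time $0$ if $M=1$), it had $|E_i|\le\beta_{M-1}\psi$. Hence there is a last time $s<t^*$ with $E_i^p(s)=\beta_{M-1}\psi(s)$, and $m_i=M$ on $[s,t^*)$. On this interval $E_i^p/\psi\ge\beta_{M-1}\ge1/2$, so $\chi(E_i^p/\psi)=1$. For $t\in[s,t^*)$, \eqref{eq:tight} therefore gives
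\[
[z_i^p]_s^t\le-V_MJ_s^t+2\bar w\psi(t).
\]
Apply \eqref{eq:key} to the neighbors of $i$. Since the $p_{ij}$ sum to one, the terms $V_MJ_s^t$ cancel:
\[
[E_i^p]_s^t=[z_i^p]_s^t-\sum_{j=0}^Np_{ij}[z_j^p]_s^t\le4\bar w\psi(t).
\]
By \eqref{eq:rho} it follows that $E_i^p(t)\le(\beta_{M-1}+4\bar w)\psi(t)$. Letting $t\uparrow t^*$ contradicts \eqref{eq:band}. Thus $m_i\le M$ for all $i$, and \eqref{eq:ulevel} gives (c) and (d).

\emph{Part 4: continuation and performance.} There are at most $N(M-1)$ switches in total. After the last one, the states are bounded by Part 1, and each $\|\theta_i\|$ stays below a constant less than one by \eqref{eq:U}. On a bounded time interval $\psi$ has a positive minimum, so the solution stays in a compact subset of the domain of the equation. Hence $t_{\max}=\infty$.

The first inequality in (a) follows from \eqref{eq:apriori} and Lemma \ref{lem:filter}. By \eqref{eq:err} and the linearity of \eqref{eq:shift},
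\[
\tilde\delta_i=\sum_{j=1}^N\big[(\mathbb I-\Pi)^{-1}\big]_{ij}\,\tilde e_j .
\]
The coefficients are nonnegative and sum to $\tau_i$, which gives the second inequality.
\end{proof}

\begin{rem}
With $\rho=\rho_0\ee^{-\ell t}$, the full state of every agent converges to that of the leader at the exponential rate $\ell$. If an upper bound $\bar\tau$ for the $\tau_i$ is known, the accuracy $\rho/\bar\tau$ gives $|\delta_i-\bar\delta_i|<\rho$. In particular $|x_i-x_0|<\rho$ for $t\ge T$. Neither choice changes the bounds (b)--(d). These bounds concern amplitudes. The slope of the feedback \eqref{eq:u}, and with it the sensitivity to measurement noise, does grow as $\rho$ decreases.
\end{rem}

\begin{rem}\label{rem:env}
The constraints of \cite{hashim}, with positive overshoot parameters, have the form $b_-(t)<e_i^p(t)<b_+(t)$, where the envelopes may depend on $i$ and $p$. Suppose that they are $L$-Lipschitz, that $b_-\le-\varepsilon<0<\varepsilon\le b_+$, and that $e_i^p(0)$ lies between them at distance at least $\mu>0$ from both. Choose $T\le1$ with $(L+4X)T\le\mu/2$, and choose $\rho\le\min\{\varepsilon,\mu/2\}$. On $[0,T]$ the polynomial in \eqref{eq:shift} for $y=e_i^p$ differs from $e_i^p(0)$ by at most $2X(\ee^t-1)\le4XT$. It therefore lies in $[b_-+\rho,b_+-\rho]$, and so does $0$. By convexity $\bar e_i^p$ lies in this interval for all $t\ge0$, and (a) gives the constraints.
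\end{rem}

Each agent implements the controller as follows.
\begin{enumerate}
\item[Step 1.] Store $\mathbf x_i(0)$ and $\mathbf e_i(0)$, and set $\zeta_i=0$ and $m_i=1$.
\item[Step 2.] Compute $z_i$ and $E_i$ from \eqref{eq:shift} and \eqref{eq:zE}.
\item[Step 3.] If $|E_i|=\beta_{m_i}\psi$, apply \eqref{eq:switch}.
\item[Step 4.] Apply the input \eqref{eq:u}, integrate \eqref{eq:gen}, and return to Step 2.
\end{enumerate}

\subsection{The Least Input Amplitude}

When the sector bounds are global, the bound \eqref{eq:U} can be made as close to optimal as desired.

\begin{thm}\label{thm:sharp}
Consider the systems that satisfy Assumption \ref{as:1} with given $X,F$ and with given constants $\alpha,g,\bar g$ that do not depend on $R$. Put $U_*=(\alpha+\sqrt P\,F)/g$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there are $\ell,T,\gamma,w$, depending only on $r,X,F$ and $\varepsilon$, such that the controller of Theorem \ref{thm:main} satisfies $\|u_i\|\le U_*+\sqrt P\,\varepsilon/g$ on every rooted graph and for every $\rho\in\mathcal R_\ell$.
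\item[(b)] There are a leader and a single agent in this class, and a constant $c>0$, such that every bounded input with $\limsup_{t\to\infty}|x_1-x_0|\le\rho_\infty$ satisfies $\operatorname{ess\,sup}\|u_1\|\ge U_*-c\rho_\infty$. This holds however the input is generated.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take $T\ge1$ and $\ell=1/T$. By \eqref{eq:Ck}, $C_k=O(T^{r-1-k})$ for $0\le k\le r$. Hence \eqref{eq:ZRQ} gives $Z=O(1+X)$ and $Q=O((1+X)/T)$, with constants depending only on $r$ and the fixed function $\omega$. Choose $T$ so that $Q\le\varepsilon/4$. Then choose $\gamma$ so that $(\gamma-1)(1+F+Q)\le\varepsilon/2$, and choose $w$ as in Theorem \ref{thm:main}(d). We obtain
\[
Q+V=F+2Q+(\gamma-1)(1+F+Q)\le F+\varepsilon,
\]
and \eqref{eq:U} gives the claim.

(b) Let $v=\underline{1}/\sqrt P$ and $f_1=gu-\alpha v$. Let $\varphi$ be a $2$-periodic function with $\varphi^{(r)}=1$ on $(0,1)$ and $\varphi^{(r)}=-1$ on $(1,2)$. It is obtained by taking zero-mean primitives $r$ times. Put $x_0(t)=Fh^r\varphi(t/h)\underline{1}$, with $h>0$ so small that $|\mathbf x_0|\le X$.

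Let $U=\operatorname{ess\,sup}\|u_1\|$ and $y=v^\top(x_0-x_1)$. On each interval $[2kh,(2k+1)h]$ we have $y^{(r)}\ge g(U_*-U)$ almost everywhere. The $r$th forward difference of $y$ at $2kh$ with step $h/r$ is therefore at least $(h/r)^rg(U_*-U)$. Its upper limit as $k\to\infty$ is at most $2^r\sqrt P\rho_\infty$. This proves the claim with $c=(2r/h)^r\sqrt P/g$.
\end{proof}

Thus, for this class, $U_*$ is the infimum of the amplitudes that suffice for asymptotic synchronization on all rooted graphs. It is also the infimum for a single agent connected directly to the leader.

\subsection{Lower-Triangular Agents and Relative Outputs}

Now let the agents have orders $r_i\le\bar r$ and dynamics
\begin{equation}\label{eq:tri}
\dot x_{i,k}=f_{i,k}(t,x_{i,1},\ldots,x_{i,k},x_{i,k+1}),\qquad k=1,\ldots,r_i,
\end{equation}
where $x_{i,k}\in\R^P$, $x_{i,r_i+1}=u_i$, and the output is $x_i=x_{i,1}$. Agent $i$ measures its own state and $e_i$, but no derivative of $e_i$.

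\begin{assum}\label{as:2}
The leader is Lipschitz with $|x_0|\le X$ and $|\dot x_0|\le F$, and $|x_{i,k}(0)|\le X$ for all $i,k$. The functions $f_{i,k}$ satisfy items 2 and 3 of Assumption \ref{as:1}, with $(x_{i,1},\ldots,x_{i,k})$ as the state and $x_{i,k+1}$ as the input.
\end{assum}

Apply \eqref{eq:shift}, \eqref{eq:zE}, \eqref{eq:gen} and \eqref{eq:switch} to the outputs with $r=1$, and let $\theta_{i,1}$ be the variable $\theta_i$ of \eqref{eq:u}. In the manner of \cite{br14,kr}, define recursively
\begin{equation}\label{eq:rec}
\nu_{i,k}=-\frac{\theta_{i,k}}{1-\|\theta_{i,k}\|^2},\qquad
\theta_{i,k+1}=x_{i,k+1}-x_{i,k+1}(0)-\nu_{i,k}\quad(k<r_i),\qquad u_i=\nu_{i,r_i}.
\end{equation}

\begin{thm}\label{thm:tri}
Consider the agents \eqref{eq:tri} on any rooted graph under Assumption \ref{as:2}. Choose the parameters as in Theorem \ref{thm:main}, with $\rho\ge\rho_\infty>0$. The closed loop has a unique solution on $[0,\infty)$, its inputs are continuous, and
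\[
|e_i-\bar e_i|<\rho,\qquad|\delta_i-\bar\delta_i|<\tau_i\rho .
\]
All states, levels and inputs have network-independent bounds, which may depend on $\rho_\infty$.
\end{thm}

\begin{proof}
All $\theta_{i,k}$ vanish initially and are unchanged by switches. Construct the maximal solution as before, on the set where all $\|\theta_{i,k}\|<1$. Along it, $x_{i,k+1}=\nu_{i,k}+d_{i,k}$ with $\|d_{i,k}\|\le\Delta:=1+\sqrt PX$.

Such an offset preserves the sector condition. Suppose that a vector $f$ satisfies \eqref{eq:sector} with constants $\alpha,g,\bar g$ and input $\nu+d$, where $\|d\|\le\Delta$. Put $\alpha'=2(\alpha+\bar g)(1+\Delta)^2$. Clearly $\|f\|\le\alpha'+\bar g\|\nu\|$. If $\|\nu\|\le1$, then
\[
\nu^\top f\ge-\big(\alpha+\bar g(1+\Delta)\big)\|\nu\|\ge g\|\nu\|^2-\alpha'\|\nu\| .
\]
If $\|\nu\|\ge1$, then
\begin{align*}
\nu^\top f&\ge g\|\nu+d\|^2-(\alpha+\bar g\Delta)\|\nu+d\|-\alpha\Delta\\
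&\ge g\|\nu\|^2-\big(2g\Delta+(\alpha+\bar g\Delta)(1+\Delta)+\alpha\Delta\big)\|\nu\|
\ \ge\ g\|\nu\|^2-\alpha'\|\nu\| .
\end{align*}

Parts 1--3 of the proof of Theorem \ref{thm:main} use \eqref{eq:sector} only along the solution. They therefore apply with $r=1$, with $\nu_{i,1}$ in place of $u_i$, and with $\alpha'$ in place of $\alpha$. This gives network-independent bounds on $x_{i,1}$, $\zeta_i$ and $\nu_{i,1}$, and a network-independent bound $M$ on the levels. Since $w_{m_i}\psi\ge w_M\rho_\infty$, equation \eqref{eq:theta} bounds $\dot\theta_{i,1}$. The bound on $\nu_{i,1}$ keeps $\|\theta_{i,1}\|$ away from one, so $\dot\nu_{i,1}$ is bounded too.

Let $2\le k\le r_i$. Suppose that $x_{i,1},\ldots,x_{i,k-1}$, $\nu_{i,k-1}$ and $\dot\nu_{i,k-1}$ have network-independent bounds, with $\|\dot\nu_{i,k-1}\|\le L_k$. Then $x_{i,k}=\nu_{i,k-1}+d_{i,k-1}$ has such a bound as well. Hence $f_{i,k}$ satisfies \eqref{eq:sector} along the solution, with input $\nu_{i,k}$ and network-independent constants $\alpha_k',g_k,\bar g_k$. From $\dot\theta_{i,k}=f_{i,k}-\dot\nu_{i,k-1}$ we get, where $\theta_{i,k}\neq0$,
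\[
\frac d{dt}\|\theta_{i,k}\|\le-g_k\|\nu_{i,k}\|+\alpha_k'+L_k .
\]
As in Part 2, $\|\nu_{i,k}\|\le(\alpha_k'+L_k)/g_k$. This bounds $f_{i,k}$, then $\dot\theta_{i,k}$, and then $\dot\nu_{i,k}$. The induction has at most $\bar r$ steps and involves only agent $i$, so all its bounds are network-independent. Part 4 completes the proof.
\end{proof}

\section{Examples and Limitations}\label{Sec5}

Two problems are studied analytically in this section. Both use the path $0\to1\to\cdots\to N$, scalar outputs and zero initial states, so that $e_i=x_i-x_{i-1}$. A \emph{protocol} generates $u_i$ causally from a measurement $y_i$. It may be nonlinear, dynamic or discontinuous, and it may depend on $i$ and $N$.

\begin{defn}
A protocol is \emph{locally bounded} if there are $\mu\in(0,1]$, $B\ge1$ and $t_0>0$, the same for all $i$ and $N$, with the following property. If $t\le t_0$ and $|y_i|\le\mu$ on $[0,t]$, then $|u_i|\le B$ on $[0,t]$. We then put $t_1=\min\{t_0,\mu/(8B)\}$.
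\end{defn}

Any common memoryless law that is continuous near zero time and zero measurement is locally bounded. This includes the law of \cite{br17} with common gains and performance functions. The controller \eqref{eq:gen}--\eqref{eq:switch} with fixed parameters is also locally bounded, because small measurements keep $\zeta_i=0$, $m_i=1$ and $\|\theta_i\|\le1/2$.

The next lemma says that a strong reaction travels along the path at finite speed. Finite propagation speed is also central to the impossibility result of \cite{farnam}. Here it is deduced from the input bound.

\begin{lem}\label{lem:speed}
Let $0<t_2\le t_1$ and $U>0$. Let $\xi_1,\ldots,\xi_N$ be scalar signals on $[0,t_2]$ with absolutely continuous states $\boldsymbol\xi_i$ that start at zero. Suppose that:
\begin{enumerate}
\item $|u_i|\le U$, and $\xi_i^{(r)}=u_i$ at almost every time at which $|\boldsymbol\xi_i|\le1$;
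\item for $i\ge2$, if $|\boldsymbol\xi_{i-1}|\le\mu/2$ and $|\boldsymbol\xi_i|\le\mu/2$ on $[0,t]$, then $|u_i|\le B$ on $[0,t]$.
\end{enumerate}
Then $|\boldsymbol\xi_i|\le\mu/4$ on $[0,s_i]$, where $s_i=\min\{t_2,\,i\mu/(8U)\}$.
\end{lem}

\begin{proof}
Since $t_2\le1$, we have $|\boldsymbol\xi_i(t)|\le\int_0^t|u_i|$ as long as $|\boldsymbol\xi_i|$ has not exceeded $1$. For $i=1$ this integral is at most $\mu/8$ on $[0,s_1]$. Suppose that the claim holds for $i-1$. On $[0,s_{i-1}]$ the integral is at most $Bt_1\le\mu/8$ as long as $|\boldsymbol\xi_i|\le\mu/2$, so the value $\mu/2$ is never reached there. On $[s_{i-1},s_i]$ the integral grows by at most $U(s_i-s_{i-1})\le\mu/8$.
\end{proof}

\noindent\textbf{Problem 1: relative measurements only.} The controller of Theorem \ref{thm:main} uses the agent's own state. This measurement cannot simply be dropped.

\begin{prop}\label{prop:rel}
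For every locally bounded protocol with $y_i=\mathbf e_i$ there is a function $\phi$, independent of $N$, with the following property. The identical agents $x_i^{(r)}=\phi(t,x_i^{(r-1)})+u_i$ and the leader $x_0=0$ satisfy Assumption \ref{as:1}, and every closed-loop solution that exists on $[0,t_1]$ has
\[
\max_i\sup_{[0,t_1]}|u_i|>N .
\]
\end{prop}

\begin{proof}
Put $D=\pi/(2t_1)$ and
\[
\phi(t,v)=D\Big(1+\big(\min\{\tan Dt,\ 1+|v|\}\big)^2\Big),
\]
where $\tan Dt$ is read as $+\infty$ for $t\ge t_1$. This function is locally Lipschitz in $v$, uniformly in $t$, and $0\le\phi\le D(1+(1+|v|)^2)$. Hence Assumption \ref{as:1} holds with constants independent of $N$.

Suppose that a solution exists on $[0,t_1]$ with all $|u_i|\le N$. On $[0,t_1)$ let $x_*$ have zero initial state and $x_*^{(r-1)}=\tan Dt$, and put $\xi_i=x_i-x_*$. If $|\boldsymbol\xi_i|\le1$, the minimum in $\phi$ equals $\tan Dt$, so $\phi=x_*^{(r)}$ and $\xi_i^{(r)}=u_i$. Also $\mathbf e_i=\boldsymbol\xi_i-\boldsymbol\xi_{i-1}$ for $i\ge2$.

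Lemma \ref{lem:speed} therefore applies with $U=N$ and any $t_2<t_1$. Since $t_1\le\mu/8$, we have $s_N=t_2$. Hence $|x_N^{(r-1)}-\tan Dt|\le\mu/4$ on $[0,t_1)$. This makes $x_N^{(r-1)}$ unbounded on $[0,t_1)$, a contradiction.
\end{proof}

For the same agents, Theorem \ref{thm:main} gives one input bound for all $N$.

\medskip
\noindent\textbf{Problem 2: the distance to the leader.} The only graph quantity in Theorem \ref{thm:main} is the factor $\tau_i$ in (a). On the path its order cannot be improved.

\begin{prop}\label{prop:tau}
Consider the agents $x_i^{(r)}=u_i$ under a locally bounded protocol with $y_i=(\mathbf x_i,\mathbf e_i)$. Suppose that there is $c>0$ such that the solutions are global and satisfy $|u_i|\le cF$, for all $N$, all $F\ge1$, and all leaders that have zero initial state and satisfy Assumption \ref{as:1} with $X=F$. Then there is $c'>0$ such that, for every sufficiently large $N$, one of these leaders gives
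\[
|x_N(t_1)-x_0(t_1)|\ge c'N .
\]
\end{prop}

\begin{proof}
Fix a smooth function $\varphi$ with compact support in $(0,\infty)$, with $\varphi(t_1)>0$, and with $|\varphi^{(k)}|\le1$ for $0\le k\le r$. For $N\ge c$ take $F=N/c$ and $x_0=F\varphi$. Then $|u_i|\le N$. Lemma \ref{lem:speed} with $\xi_i=x_i$, $U=N$ and $t_2=t_1$ gives $|x_N(t_1)|\le\mu/4$. Hence $|x_N(t_1)-x_0(t_1)|\ge N\varphi(t_1)/c-1$.
\end{proof}

The controller of Theorem \ref{thm:main} satisfies the hypothesis of Proposition \ref{prop:tau}, because here $\alpha=0$, $g=\bar g=1$, and $Q$ is affine in $X$. It guarantees $|x_N-x_0|<N\rho$ for all these leaders. For fixed $\rho$, the upper and lower bounds are both of order $N$.

\section{Conclusion}\label{Sec6}

Unknown higher-order nonlinear agents with sector-bounded input maps can follow a bounded leader with prescribed performance on any fixed rooted digraph. When each agent measures its own state and its neighborhood state error, the required input amplitude has a bound that depends neither on the network nor on the accuracy. With global sector bounds, known bounds on the leader and the initial states, and a slow transient, this bound approaches the minimum for a single agent. Network independence extends to lower-triangular agents with relative outputs when the final accuracy is positive. The analysis assumes exact measurements, a common clock and no delays, and it does not bound the rate of change of the inputs independently of the accuracy. Network-independent guarantees under noise, delays or switching graphs are left open.

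\end{document}
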